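# How stable can a Gaussian-randomized learner be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayes bound of Rivasplata et al. (2018) applies to a Hilbert space valued algorithm with hypothesis sensitivity $\beta_n$ and Gaussian randomization of variance $\sigma^2$. Its complexity term, $n\beta_n^2/\sigma^2$, does not mention the hypothesis class. We ask how small this term can be for an algorithm that learns. For choosing among $k$ classifiers to constant accuracy, we show that the minimum is $\Theta(\log^2 k)$ at every sample size from $(\log k)^{1+\gamma}$ to $k^{1-\gamma}$. The minimum is over all algorithms, all Hilbert spaces and all ways of reading a classifier from the noisy vector. Thus the best stability certificate has the square of the complexity term of Occam's razor, and this persists for exponentially large samples. The actual divergence from the prior centered at the expected output has minimum $\Theta(\log k)$.

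## 1 Introduction

Stability bounds replace the size of a hypothesis class by a property of the algorithm. Rivasplata et al. (2018) obtained such a bound by adding Gaussian noise to a learned vector and centering a PAC-Bayes prior at its expectation. Their work builds on the stability analysis of Bousquet and Elisseeff (2002) and the distribution-dependent priors of Catoni (2007) and Lever et al. (2010). They evaluated the bound for SVMs and proposed finding the sensitivity of other algorithms.

Later work has improved the conversion of a given level of stability or privacy into a risk bound. See Feldman and Vondrák (2019), Bousquet et al. (2020) and Nguyen-Cung and Nguyen (2026) for uniform stability, and Lampert et al. (2026) for Gaussian mechanisms.

We study the complementary question of which levels of hypothesis sensitivity are compatible with learning at all. We answer it up to constants for the basic task of competing with the best of $k$ given classifiers. The algorithm may be any nonlinear map into a space of any dimension, so the lower bound covers every representation of the classifiers and every deterministic training procedure.

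The answer comes from two facts. A stable learner has to randomize among nearly tied classifiers, and the added Gaussian noise can supply very little of this randomness. The randomness must therefore be extracted from the sample, and extraction costs sensitivity.

## 2 Main Results

Fix classifiers $h_1,\dots,h_k$ and write $L=\log k$. Under the 0-1 loss we identify an example with its vector of losses, so that $\mathcal Z=\{0,1\}^k$ and $R(h_j,P)=\mathbb E_{z\sim P}[z_j]$. All distributions $P$ on $\mathcal Z$ are allowed. Our upper bounds then apply to any $k$ classifiers. Our lower bounds apply to any $k$ classifiers that realize every loss vector. One example is the class of coordinate functions on $\{0,1\}^k$, whose VC dimension is $\lfloor\log_2k\rfloor$.

**Definition 1.** A *Gaussian learner* consists of a map $\mathsf A:\mathcal Z^n\to\mathcal H$ into a separable Hilbert space, a variance $\sigma^2>0$, and a measurable, possibly randomized *readout* with values in $[k]$. Given a sample $S$, it draws a vector from $\mathcal N(\mathsf A(S),\sigma^2I)$, applies the readout to get an index $J$, and predicts with $h_J$. The learner is *$\varepsilon$-accurate* if, for every $P$ and $S\sim P^n$,
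$$\mathbb E\,R(h_J,P)\le\min_jR(h_j,P)+\varepsilon .$$
Its *hypothesis sensitivity* $\beta_n$ is the maximum of $\|\mathsf A(s)-\mathsf A(s')\|$ over samples that differ in one example.

The range of $\mathsf A$ is finite, and noise orthogonal to its span can be absorbed into the readout. We may therefore take $\mathcal H$ to be finite-dimensional.

### 2.1 The smallest sensitivity compatible with learning

**Theorem 2.** Fix $\varepsilon,\gamma\in(0,1)$. There are $c,C>0$ such that the following hold for all sufficiently large $k$.

(a) If $L^{1+\gamma}\le n\le k^{1-\gamma}$, every $\varepsilon$-accurate Gaussian learner satisfies
$$\frac{n\beta_n^2}{\sigma^2}\ge c\log^2k .$$

(b) If $n\ge CL$, some $\varepsilon$-accurate Gaussian learner satisfies
$$\frac{n\beta_n^2}{\sigma^2}\le C\log^2k .$$

**Corollary 3.** Fix $\varepsilon\in(0,1)$ and $\gamma\in(0,1/2)$. For large $k$ and $k^{-1/2+\gamma}\le\mu\le1$, the smallest sample size of an $\varepsilon$-accurate Gaussian learner with $\beta_n/\sigma\le\mu$ is $\Theta(\mu^{-2}\log^2k)$.

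The upper bound is part (b). For the lower bound, a learner using fewer than $n_0=\lfloor cL^2/(2\mu^2)\rfloor$ examples can be run on $n_0$ examples by ignoring the surplus. This contradicts (a).

### 2.2 The smallest divergence from the expected output

Sensitivity enters the PAC-Bayes argument as an estimate of a divergence. The worst-case mean of that divergence is
$$K=\sup_P\,\mathbb E\,KL\big(\mathcal N(\mathsf A(S),\sigma^2I)\,\big\|\,\mathcal N(\mathbb E\mathsf A(S),\sigma^2I)\big)=\sup_P\frac{\mathbb E\|\mathsf A(S)-\mathbb E\mathsf A(S)\|^2}{2\sigma^2}.$$
The proof of Theorem 2 also determines how small $K$ can be, with no stability assumption.

**Theorem 4.** Fix $\varepsilon,\gamma\in(0,1)$ and let $k\to\infty$. If $n\le k^{1-\gamma}$, every $\varepsilon$-accurate Gaussian learner has $K\ge(1-\varepsilon-o(1))\log k$. If $n\ge CL$, some $\varepsilon$-accurate Gaussian learner has $K\le(1+o(1))\log k$.

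## 3 Comparison to other bounds

### 3.1 The bound of Rivasplata et al. (2018)

Let $Q$ be the randomized classifier, $P_n$ the empirical measure, and $KL_+$ the one-sided binary divergence. Their Theorem 2 states that, with probability at least $1-2\delta$,
$$KL_+\big(R(Q,P_n)\|R(Q,P)\big)\le\frac{\frac{n\beta_n^2}{2\sigma^2}\Big(1+\sqrt{\tfrac12\log\tfrac1\delta}\Big)^2+\log\frac{n+1}\delta}{n}.$$
By Corollary 3, there are classes of VC dimension $d$ for which no accurate Gaussian learner brings the right side below $1/2$ until $n$ is of order $d^2$. Order $d$ examples suffice to learn these classes.

### 3.2 The uniform prior

The uniform prior on $[k]$ gives the numerator $\log k+\log\frac{n+1}\delta$ for every learner. Throughout the range of Theorem 2(a), its complexity term is smaller than that of any stability certificate above, by a factor of order $\log k$. Theorem 4 shows that this factor is lost when the divergence is estimated by sensitivity.

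The range cannot be extended to $n=k^{1+\gamma}$. Let $\mathsf A(S)$ be $C\sqrt L$ times the vector of empirical risks, take $\sigma=1$, and read out the smallest noisy coordinate. This learner is accurate and has $n\beta_n^2=O(kL/n)$.

### 3.3 Gibbs posteriors and private selection

The Gibbs posterior at inverse temperature $2L/\varepsilon$ is $\varepsilon$-accurate once $n\ge CL$. It is also $O(L/n)$-differentially private (McSherry and Talwar, 2007), so it reaches privacy level $\mu\le1$ with $O(L/\mu)$ examples. Corollary 3 shows that Gaussian perturbation of a deterministic statistic needs the square of this number.

Steinke (2025) and Leeman and Manurangsi (2025) approach the Gibbs rate using many adaptively chosen Gaussian queries. Asi et al. (2026) prove lower bounds for selection by Gaussian aggregation in a federated model. Our model has one release of an arbitrary vector statistic of the whole i.i.d. sample.

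## 4 Proofs

Rescale so that $\sigma=1$. Throughout, $k$ is large, and $o(1)$ terms are uniform in the learner and in the permitted $n$. The letter $G$ denotes a standard Gaussian vector. Let $D(y)$ be the probability vector of the readout at $y$, and put
$$p^{[\eta]}(w)=\mathbb E\,D(w+\sqrt\eta\,G),\qquad p=p^{[1]},\qquad q(P)=\mathbb E_{S\sim P^n}\,p(\mathsf A(S)).$$

For the lower bound we force the learner to output a nearly uniform element of a random set $T\subset[k]$. We then run it on many correlated samples and describe a constant fraction of $T$, at a cost of order $n\beta_n^2/L$ nats per element. Each element of a sparse random set requires order $L$ nats, which gives the theorem.

### 4.1 Tools

The first lemma adapts the fixed point method used for replicability by Chase et al. (2023).

**Lemma 5.** If the learner is $\varepsilon$-accurate, then for every probability vector $u$ on $[k]$ there is a $P$ with $\mathrm{TV}(q(P),u)\le\varepsilon$.

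*Proof.* For $x\in[0,1]^k$, let $P_x$ have independent Bernoulli$(x_j)$ coordinates. The map $x\mapsto x+q(P_x)-u$, clipped coordinatewise to $[0,1]$, is continuous. By Brouwer's theorem it has a fixed point $x$. Write $q=q(P_x)$. Then $q_j>u_j$ forces $x_j=1$, and $q_j<u_j$ forces $x_j=0$. If $q\ne u$, the best risk is therefore zero, and
$$\varepsilon\ge\sum_jq_jx_j\ge\sum_{j:\,q_j>u_j}q_j\ge \mathrm{TV}(q,u).\qquad\square$$

Let $T$ be a uniformly random $m$-subset of $[k]$. A *message* is a finite family $U=(\Delta_i+\sqrt{\eta_i}\,G_i)_i$, where the $\eta_i>0$ are fixed and the $G_i$ are independent of each other and of $(T,(\Delta_i)_i)$. Its *cost* is $\sum_i\mathbb E\|\Delta_i\|^2/(2\eta_i)$.

**Lemma 6.** Let $U$ be a message of cost at most $B$. Let $a(U)\in[0,1]^k$ be a function of $U$ alone, with $\sum_ja_j(U)\le F$. Then for every $\lambda>0$,
$$\lambda\,\mathbb E\sum_{j\in T}a_j(U)\le B+F\,\frac mk\,e^\lambda .$$

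*Proof.* Let $\Pi$ be the law of $(\sqrt{\eta_i}G_i)_i$. By convexity, the law of $(T,U)$ has divergence at most $B$ from $\mathrm{law}(T)\otimes\Pi$. For every $I\subset[k]$ we have $\Pr(I\subset T)\le(m/k)^{|I|}$. Expanding the product over $j$ gives, for fixed $a$,
$$\mathbb E_T\prod_{j\in T}e^{\lambda a_j}\le\prod_{j=1}^k\Big(1+\frac mk(e^{\lambda a_j}-1)\Big)\le\exp\Big(F\frac mke^\lambda\Big).$$
Now apply the Donsker–Varadhan inequality. $\square$

Part of the learner's own noise will serve as the noise of a message. The following consequences of standard Gaussian inequalities make this possible. They are proved in Appendix A.

**Lemma 7.** The following hold for every readout, vector $w$ and index $j$.

(i) Unless $p_j\equiv0$, the function $\sqrt{2\log(1/p^{[\eta]}_j)}$ is $\eta^{-1/2}$-Lipschitz.

(ii) For $\eta\in(0,1)$, $\ \mathbb E\|p^{[1-\eta]}(w+\sqrt\eta\,G)-p(w)\|_1\le\sqrt{2\eta L}$.

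(iii) With probability at least $1/2$, $\ p_j^{[1/2]}(w+G/\sqrt2)\ge(p_j(w)/2)^4$.

In both lower bounds we will be able to assume that
$$\mathbb E_P\|\mathsf A(S)-\mathbb E_P\mathsf A(S)\|^2\le L^2\quad\text{for all }P.\tag{1}$$
Fix any $P_0$ and let $\bar A_0=\mathbb E_{P_0}\mathsf A(S)$. Then (1) implies
$$\|\mathbb E_P\mathsf A(S)-\bar A_0\|\le\pi\sqrt n\,L\quad\text{for all }P.\tag{2}$$
Indeed, along the path $(1-x)P_0+xP$, a sample has Fisher information at most $n/(x(1-x))$. By Cauchy–Schwarz, the derivative of the expected output has norm at most $L\sqrt{n/(x(1-x))}$. Integrating over $x\in(0,1)$ gives (2).

### 4.2 The sample nearly determines the classifier

Fix $\zeta\in(0,\gamma)$ and let $m=\lceil k^{1-\zeta}\rceil$. For each $m$-set $T$, let $P_T$ be given by Lemma 5 with $u$ uniform on $T$. Write $\bar A_T=\mathbb E_{P_T}\mathsf A(S)$ and
$$V_j=\{s\in\mathcal Z^n:\ p_j(\mathsf A(s))>L^{-4}\},\qquad r_j=\Pr\nolimits_{P_T}(J=j,\ S\in V_j).$$
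The output is spread over $m$ indices. The next lemma shows that, given the sample, much of its mass lies on at most $L^4$ of them.

**Lemma 8.** If the learner is $\varepsilon$-accurate, (1) holds and $n\le k^{1-\gamma}$, then
$$\mathbb E_T\sum_{j\in T}\min\{1/m,\,r_j\}\ge1-\varepsilon-o(1).$$

*Proof.* Let $\eta=L^{-2}$ and $M=\lceil m/L^4\rceil$, so that $m\le ML^4\le2m$. Given $T$, draw independent samples $S_1,\dots,S_M$ from $P_T^n$. Form the message
$$U_0=\bar A_T-\bar A_0+\sqrt\eta\,G_0,\qquad U_i=\mathsf A(S_i)-\bar A_T+\sqrt\eta\,G_i .$$
By (1) and (2), its cost is at most $(\pi^2n+M)L^4/2\le2m$. Put
$$\hat p_i=p^{[1-2\eta]}(\bar A_0+U_0+U_i),\qquad a_j=\min\Big\{1,\ L^4\sum_{i=1}^M\hat p_{ij}\Big\}.$$
Since $\sum_ja_j\le2m$, Lemma 6 with $\lambda=\log(k/m)$ gives $\mathbb E\sum_{j\in T}a_j\le4m/\lambda=o(m)$.

Define $a'_j$ in the same way, with $p(\mathsf A(S_i))$ in place of $\hat p_i$. Lemma 7(ii) gives $\mathbb E\|a-a'\|_1\le ML^4\sqrt{4\eta L}=o(m)$.

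Let $\ell_j=\mathbb E_{P_T}\min\{p_j(\mathsf A(S)),L^{-4}\}$. For $x_i\in[0,1]$ we have $\min\{1,\sum_ix_i\}\ge1-\prod_i(1-x_i)$. Hence
$$\mathbb E[a_j'\mid T]\ge1-(1-L^4\ell_j)^M\ge\tfrac12\min\{1,m\ell_j\}.$$
It follows that $\mathbb E_T\sum_{j\in T}\min\{1/m,\ell_j\}=o(1)$. Finally, $q_j(P_T)\le\ell_j+r_j$, and Lemma 5 gives $\sum_{j\in T}\min\{1/m,q_j(P_T)\}\ge1-\varepsilon$. $\square$

*Proof of Theorem 4.* For the lower bound we may assume $K\le L$, which implies (1). Choose a $T$ for which the sum in Lemma 8 is at least its mean. Define
$$\phi(s,j)=\mathbf 1[j\in T,\ s\in V_j]\,\min\{1,1/(mr_j)\}.$$
Under $P_T$, the mean of $\phi(S,J)$ is at least $1-\varepsilon-o(1)$. Under the product of the marginals of $S$ and $J$ it is at most $L^4/m$, because $P_T^n(V_j)\le L^4r_j$. Data processing gives
$$K\ge I(S;J)\ge(1-\varepsilon-o(1))\log(m/L^4)-\log2 .$$
Since $\zeta$ can be arbitrarily small, the lower bound follows.

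For the upper bound let $\mathsf A(S)=(\sqrt{2L}+L^{1/4})\,e_{\hat\jmath}\in\mathbb R^k$, where $\hat\jmath$ minimizes the empirical risk. The largest noisy coordinate is $\hat\jmath$ with probability $1-o(1)$, so this readout is accurate when $n\ge CL$. Also $K\le(\sqrt{2L}+L^{1/4})^2/2$. $\square$

### 4.3 Branching samples

To *resample for time $\tau$* is to replace each example, independently with probability $1-e^{-\tau}$, by a fresh draw from $P$. This defines a semigroup $\mathsf N_\tau$ that is reversible with respect to $P^n$. Its Dirichlet form is $\mathcal E(f)=\sum_i\mathbb E\operatorname{Var}_if$, where $\operatorname{Var}_i$ is the variance in the $i$th example.

Summing over the coordinates of $\mathsf A$ gives $\mathcal E(\mathsf A)\le n\beta_n^2/2$. Let $S'$ be obtained from $S\sim P^n$ by resampling for time $\tau$. The Efron–Stein inequality and the spectral bound $\langle f,f-\mathsf N_\tau f\rangle\le\tau\mathcal E(f)$ give
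$$\mathbb E\|\mathsf A(S)-\mathbb E\mathsf A(S)\|^2\le n\beta_n^2/2,\qquad\mathbb E\|\mathsf A(S')-\mathsf A(S)\|^2\le\tau\,n\beta_n^2 .\tag{3}$$

A *sample tree* is a complete binary tree of height $H=\lceil2\log_2L\rceil$ with a sample at each vertex. It has $N=2^H\in[L^2,2L^2]$ leaves, at height zero. The root has law $P^n$. Each vertex of height $h<H$ is obtained from its parent by an independent resampling for time
$$\tau_h=150(h+1)/L .$$
Sibling leaves differ in only an $O(1/L)$ fraction of their examples, on average. Even so, the leaves get close to a small set about as often as independent samples would enter it.

**Lemma 9.** Let $k$ be large, $n\ge L$ and $t=\lceil4\log n\rceil$. Suppose $P^n(V)\ge v$, where $k^{-1}\le v\le k^{-1/2}$. Then, with probability at least $Nv/8$, some leaf of a sample tree lies within Hamming distance $t$ of $V$.

The proof is in Appendix B.

### 4.4 The lower bound on sensitivity

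*Proof of Theorem 2(a).* Write $\Gamma=n\beta_n^2$. We may assume $\Gamma\le L^2$, so (1) holds by (3). Use the construction of Section 4.2 with $\zeta=\gamma/2$, and put
$$\theta=(1-\varepsilon)/3,\qquad v=\theta/m,\qquad T'=\{j\in T:\ P_T^n(V_j)\ge v\}.$$
Since $r_j\le P_T^n(V_j)$, the sum in Lemma 8 is at most $|T'|/m+\theta$. Therefore $\mathbb E|T'|\ge\theta m$.

*A forest that reaches much of $T$.* Given $T$, grow $M=\lceil m/N\rceil$ independent sample trees under $P_T$. They have between $m$ and $2m$ leaves in total. Call $j$ *reached* if some leaf lies within distance $t$ of $V_j$. By Lemma 9, each $j\in T'$ is reached with probability at least $1-e^{-\theta/8}\ge\theta/16$.

If $s$ is within distance $t$ of $V_j$, Lemma 7(i) gives
$$\sqrt{2\log(1/p_j(\mathsf A(s)))}\le\sqrt{8\log L}+t\beta_n=o(\sqrt L).$$
Here we used $\beta_n\le L/\sqrt n$ and $n\ge L^{1+\gamma}$. For large $k$, such an $s$ thus satisfies
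$$(p_j(\mathsf A(s))/2)^4\ge k^{-\gamma/4}.\tag{4}$$

*A message describing the forest.* The message has three kinds of components:

- the vector $\bar A_T-\bar A_0$, with noise variance $1/4$;
- for each root $x$, the vector $\mathsf A(S_x)-\bar A_T$, with noise variance $1/(4(H+1))$;
- for each vertex $x$ of height $h<H$, the vector $\mathsf A(S_x)-\mathsf A(S_{\mathrm{parent}(x)})$, with noise variance $1/(4(h+1)(h+2))$.

By (2) and (3), its cost is at most
$$2\pi^2nL^2+M\Gamma(H+1)+\frac{300\,MN\,\Gamma}{L}\sum_{h\ge0}\frac{(h+1)^2(h+2)}{2^h}\ \le\ m+\frac{C_0\,m\,\Gamma}L,$$
where $C_0$ is absolute. We used $nL^2=o(m)$ and $H+1\le N/L$.

*Decoding.* For a leaf $x$, add to $\bar A_0$ the first component and all components on the path from the root to $x$. The signals telescope and the variances sum to $1/2$. The result $Y_x$ is therefore $\mathsf A(S_x)$ plus $\mathcal N(0,I/2)$ noise that is independent of $T$ and of all the samples. Define
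$$\Lambda=\{j:\ p_j^{[1/2]}(Y_x)\ge k^{-\gamma/4}\text{ for some leaf }x\}.$$
This set is a function of the message, and $|\Lambda|\le2mk^{\gamma/4}$.

Condition on $T$ and the samples. By (4) and Lemma 7(iii), each reached index lies in $\Lambda$ with probability at least $1/2$. Hence $\mathbb E|\Lambda\cap T|\ge\theta^2m/32$.

Apply Lemma 6 to the indicator of $\Lambda$, with $\lambda=\gamma L/4$. Since $m/k\le2k^{-\gamma/2}$, dividing by $m$ gives
$$\frac{\gamma\theta^2}{128}\,L\le5+\frac{C_0\Gamma}{L}.$$
Thus $\Gamma\ge cL^2$ for large $k$. $\square$

### 4.5 An algorithm attaining the bound

The algorithm extracts random signs from the order of the examples by von Neumann's trick. It uses them to perturb the Gibbs weights until one classifier carries almost all the mass. This is a soft form of the isolation lemma of Mulmuley et al. (1987), and the calculation is the integration by parts used for overlaps in spin glasses (Talagrand, 2011).

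*Proof of Theorem 2(b).* Let $\delta=\varepsilon/7$ and $\nu=\lfloor n/3\rfloor$. Fix $c_1,\dots,c_k\in\{\pm1\}^\nu$ with $\langle c_j,c_{j'}\rangle\le\nu/2$ for $j\ne j'$. By Hoeffding's inequality, random vectors have this property with positive probability when $\nu\ge16L$.

Fix a total order on $\mathcal Z$. For $i\le\nu$, let $b_i$ be $1$, $-1$ or $0$ according as $Z_{2i-1}$ is greater than, less than or equal to $Z_{2i}$. The $b_i$ are i.i.d. and symmetric. Put $\rho=\Pr(b_i\ne0)$.

From the next $\nu$ examples compute the empirical risks $\hat R_j$. Let $w'_j$ be the fraction of those examples on which $j$ is the first index of minimal loss. Define
$$y_j=\kappa\langle c_j,b\rangle-\lambda\hat R_j,\qquad w_j=\frac{e^{y_j}}{\sum_le^{y_l}},\qquad\mathsf A(S)=a\,(w+w'),$$
where $\kappa=8\delta^{-4}\sqrt{L/\nu}$, $\lambda=C_1L$ and $a=C_2\sqrt L$. The readout returns the largest noisy coordinate. The constants $C_1,C_2$ depend only on $\delta$, and we take $C$ large enough that $\kappa\le1/4$.

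*Sensitivity.* Changing one example moves $y$ by at most $\max\{2\kappa,\lambda/\nu\}$ in $\ell_\infty$, and $w'$ by at most $2/\nu$ in $\ell_1$. The map $y\mapsto w$ is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Therefore
$$\beta_n\le a(4\kappa+2\lambda/\nu+2/\nu)=O(L/\sqrt n).$$

*One coordinate is large.* Put $x_i=\sum_jw_jc_{ji}$ and regard $b_i$ as a real variable. Then $\partial x_i/\partial b_i=\kappa(1-x_i^2)$. Consequently $1-x_i^2$ varies by a factor of at most $e^{4\kappa}\le e$ as $b_i$ ranges over $[-1,1]$. Since $b_i$ is independent of the other signs and of $\hat R$,
$$\mathbb E[b_ix_i]=\frac\rho2\,\mathbb E\big[x_i|_{b_i=1}-x_i|_{b_i=-1}\big]\ge\frac{\rho\kappa}e\,\mathbb E[1-x_i^2].$$
We sum over $i$. On the left, $\mathbb E\sum_ib_ix_i\le\mathbb E\max_j\langle c_j,b\rangle\le\sqrt{2\nu L}$. On the right,
$$\sum_i(1-x_i^2)=\sum_{j,j'}w_jw_{j'}\big(\nu-\langle c_j,c_{j'}\rangle\big)\ge\frac\nu2\big(1-\max_jw_j\big).$$
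Since $2\sqrt2\,e<8$, this yields $\rho\,\mathbb E[1-\max_jw_j]\le\delta^4$.

If $\rho\ge\delta^2$, then $\mathbb E[1-\max_jw_j]\le\delta^2$. If $\rho<\delta^2$, then $\sum_zP(z)^2>1-\delta^2$. In that case $P$ has an atom of mass at least $1-\delta^2$, so $\mathbb E[1-\max_jw'_j]\le\delta^2$. In both cases, Markov's inequality gives $\max_j(w_j+w_j')\ge1-\delta$ with probability at least $1-\delta$.

*Accuracy.* Choose $C_2$ so that $\|G\|_\infty\le\delta a/2$ with probability at least $1-\delta$. Then $w_J+w'_J\ge1-2\delta$ with probability at least $1-2\delta$. On this event, either $w'_J\ge1-3\delta$ or $w_J\ge\delta$. In the first case $\hat R_J\le\min_j\hat R_j+3\delta$. In the second case $y_J\ge\max_jy_j-\log(1/\delta)$, so
$$\hat R_J-\min_j\hat R_j\le\frac{\kappa\big(\max_j\langle c_j,b\rangle-\min_j\langle c_j,b\rangle\big)+\log(1/\delta)}\lambda .$$
The right side has mean at most $(2\kappa\sqrt{2\nu L}+\log(1/\delta))/\lambda$, which is at most $\delta$ for large $C_1$.

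Altogether $\mathbb E[\hat R_J-\min_j\hat R_j]\le6\delta$. For large $C$ we also have $2\,\mathbb E\max_j|\hat R_j-R(h_j,P)|\le\delta$. The excess risk is therefore at most $7\delta=\varepsilon$. $\square$

## 5 Discussion

Although $n\beta_n^2/\sigma^2$ makes no reference to the hypothesis class, requiring the algorithm to learn forces this term up to the square of the usual class complexity.

The proof also suggests a remedy. As in the theorem of Rivasplata et al., our map $\mathsf A$ is deterministic. Suppose instead that the signs in Section 4.5 are fair coins drawn independently of the data. The same analysis gives accuracy on average over the coins, and $\beta_n=O(L^{3/2}/n)$ for every outcome of the coins. Applying their theorem conditionally on the coins gives the complexity term $O(L^3/n)$. So a random seed shared by the algorithm and the prior achieves what no choice of deterministic algorithm and output noise can.

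We have not determined the dependence on $\varepsilon$ or the transition at $n=k^{1-o(1)}$. The lower bound concerns readouts that return a member of the class, or a mixture of members, and the case of improper readouts remains open.

## A Proof of Lemma 7

Write $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$.

(i) By scaling, take $\eta=1$. The vector $\nabla\log p_j(w)$ is the mean of the probability measure with density $D_j(w+\cdot)/p_j(w)$ relative to the standard Gaussian. This measure has divergence at most $\log(1/p_j(w))$ from the Gaussian. Applying the Donsker–Varadhan inequality to linear functions gives $\|\nabla\log p_j\|\le\sqrt{2\log(1/p_j)}$. The claim follows by the chain rule, the case $p_j\equiv1$ being trivial.

(ii) We use entropy decay for the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5). It states that, for bounded $f\ge0$ and independent $G,G'$,
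$$\operatorname{Ent}\,\mathbb E\big[f(\sqrt\eta\,G+\sqrt{1-\eta}\,G')\mid G\big]\le\eta\operatorname{Ent}f(G).$$
Take $f=D_j(w+\cdot)\le1$ and sum over $j$. This gives
$$\mathbb E\,KL\big(p^{[1-\eta]}(w+\sqrt\eta G)\,\|\,p(w)\big)\le\eta\sum_jp_j(w)\log\frac1{p_j(w)}\le\eta L .$$
Pinsker's and Jensen's inequalities finish the proof.

(iii) We may assume $p_j\not\equiv0$. By (i), $\psi=\sqrt{2\log(1/p_j^{[1/2]}(w+G/\sqrt2))}$ is a 1-Lipschitz function of $G$. Let $b$ be its median. Gaussian concentration gives $\Pr(\psi\le b/2)\le e^{-b^2/8}$, so
$$p_j(w)=\mathbb Ee^{-\psi^2/2}\le2e^{-b^2/8}.$$
With probability at least $1/2$ we have $e^{-\psi^2/2}\ge e^{-b^2/2}\ge(p_j(w)/2)^4$. $\square$

## B Proof of Lemma 9

Resampling has no log-Sobolev constant that is uniform in $P$. It does have one on functions whose values at neighboring samples have bounded ratio, an idea used by Salez et al. (2023). We need a truncated version of this fact.

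Let $d(s)$ be the Hamming distance from $s$ to $V$, and let $V^+=\{d\le t\}$. If $P^n(V^+)\ge Nv$, a single leaf suffices. Assume otherwise, and define
$$g=(e^{-d}-e^{-t})_+,\qquad\alpha=\mathbb Eg,\qquad f=g+1/k,\qquad\xi=e^{1-t}\,\mathbf 1_{V^+}.$$
Then $v/2\le\alpha\le Nv$, $\ \mathbb Ef\le3\alpha$ and $1/k\le f\le2$.

Whenever $s,s'$ differ in at most one example, $f(s)\le ef(s')+\xi(s)$. Put $f_\tau=\mathsf N_\tau f$ and $\xi_\tau=\mathsf N_\tau\xi$. Resampling $s$ and $s'$ with the same randomness shows that
$$f_\tau(s)\le ef_\tau(s')+\xi_\tau(s).\tag{5}$$

*An entropy inequality.* Fix all examples except the $i$th, and let $a=\mathbb E_if_\tau$. Averaging (5) over $s'$ gives $f_\tau\le ea+\xi_\tau$. By the variational formula for entropy,
$$\operatorname{Ent}_i(f_\tau^2)\le\mathbb E_i\big[f_\tau^2\log(f_\tau^2/a^2)-f_\tau^2+a^2\big].$$
Where $f_\tau\le6a$, the inequality $x\log x-x+1\le(x-1)^2$ bounds the integrand by $49(f_\tau-a)^2$. Where $f_\tau>6a$, we have $f_\tau\le2\xi_\tau$, and the integrand is at most $8\xi_\tau^2\log(2k)\le16L\xi_\tau^2$. Tensorization of entropy and $\mathbb E\xi_\tau^2\le\mathbb E\xi^2$ now give
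$$\operatorname{Ent}(f_\tau^2)\le49\,\mathcal E(f_\tau)+16nL\,e^{2-2t}Nv\le49\,\mathcal E(f_\tau)+\alpha/N .\tag{6}$$
The last step holds for large $k$ because $e^{-2t}\le n^{-8}$, $L\le n$, $N\le2n^2$ and $v\le2\alpha$.

*Decay of correlations.* Let $y(\tau)=\mathbb Ef_\tau^2$, so that $y'=-2\mathcal E(f_\tau)\le0$ and $y(0)\le6\alpha$. Jensen's inequality under the weight $f_\tau^2/y$ gives
$$\operatorname{Ent}(f_\tau^2)\ge y\log\frac{y}{(\mathbb Ef)^2}.$$
As long as $y\ge\alpha/N$,
$$\frac y{(\mathbb Ef)^2}\ge\frac1{9N\alpha}\ge\frac{\sqrt k}{9N^2}\ge e^{1+L/3}.$$
In this range, (6) gives $49\,\mathcal E(f_\tau)\ge Ly/3$, and hence $y'\le-Ly/75$. Therefore, for all $\tau\ge0$,
$$\mathbb E(\mathsf N_\tau g)^2\le y(\tau)\le6\alpha e^{-L\tau/75}+\alpha/N .\tag{7}$$

*Second moment.* Let $X$ be the sum of $g$ over the leaves, so that $\mathbb EX=N\alpha$. Consider two leaves whose last common ancestor has height $h\ge1$. Given the ancestor's sample, they are independent resamplings of it for a common time of at least $\tau_{h-1}=150h/L$. By (7), the product of their values of $g$ has mean at most $6\alpha e^{-2h}+\alpha/N$. Each leaf has $2^{h-1}$ such partners, so
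$$\mathbb EX^2\le N\alpha\Big(2+3\sum_{h\ge1}(2/e^2)^h\Big)\le4N\alpha .$$
Thus $\Pr(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge N\alpha/4\ge Nv/8$. When $X>0$, some leaf lies in $V^+$. $\square$
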